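# Support Without Coverage in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Müller et al. (2026) showed that a discrete diffusion model identifies the edits leading toward the data support once its scores are correct up to a factor $o(\sigma^{-1/2})$, where $\sigma$ is the noise level. We determine how much of this tolerance survives when the model must *cover* the support. Let the data be uniform on a set of length-$H$ strings, so that there are no frequencies to learn, and let the denoiser be correct up to a factor $e^\epsilon$ on every input. For $\sqrt{(\log H)/H}\ll\epsilon\ll1$, the worst-case number of model evaluations needed for coverage is $\exp((1/32+o(1))\epsilon^2H)$. The lower bound holds for all token-wise corruptions simultaneously, even if the sampler has the training data. The exponent is attained by absorbing diffusion, and by uniform diffusion on binary strings. Thus, with polynomially many evaluations, coverage tolerates an error only $\Theta(\sqrt{\log H})$ times the threshold for recovering an arbitrary distribution.

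## 1 Introduction

Diffusion language models generate text by reversing a token-wise corruption, usually uniform resampling or masking (Austin et al., 2021). Müller et al. (2026) proposed that these models learn the support $D$ of the data before the frequencies within it. Their Corollary 2.1 concerns uniform diffusion with fixed data and a fixed state. If the scores have multiplicative distortion $o(\sigma^{-1/2})$ as $\sigma\to0$, thresholding them selects exactly the edits that reduce the Hamming distance to $D$.

**Central question.** Following these edits produces a valid string. A generator that knows the support should also be able to produce the variety of strings in it.

> **Coverage question.** How coarse can a denoiser be and still give efficient access to most of the support?

We take the data to be uniform on $D$. The support then determines the distribution, so a failure cannot be attributed to rare strings or unknown frequencies.

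**The price of coverage.** For a denoiser with pointwise distortion $e^\epsilon$, our main results (Theorems 2.1 and 2.2) take the form

$$
\text{evaluations needed to cover }D\;\approx\;\exp\!\big(\epsilon^2H/32\big).\tag{$\star$}
$$

This has two consequences.

1. **Coverage barely precedes frequency.** Validity tolerates a diverging distortion. Efficient coverage requires $\epsilon=O(\sqrt{(\log H)/H})$, whereas $\epsilon=o(1/\sqrt H)$ already recovers every distribution in total variation.
2. **Changing the corruption does not help.** Uniform and absorbing diffusion differ as projectors onto the support. On binary strings they have the same coverage exponent, and no combination of token-wise corruptions improves it.

**Contributions.** Our main contribution is the lower bound, Theorem 2.1. It constructs a support and a model that recovers every support-improving edit, while all but an exponentially small fraction of the support stays out of reach. Theorem 2.2 shows that the constant $1/32$ is exact. Corollary 2.3 gives the resulting limit on the support-before-frequency separation.

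**Relation to prior work.** For continuous data, Li et al. (2025) obtain the uniform law on the data manifold from coarse scores, as a limit of stationary distributions. Shen et al. (2026) prove manifold coverage from coarse scores. We show that a discrete counterpart for arbitrary supports must cost exponentially many evaluations in the sequence length.

The closest lower bounds are those of Xun and Price (2026), Chen and Wang (2026), and Wang and Zhang (2026). They are polynomial in the dimension, and hide random codebooks behind an oracle that is accurate *on average*. Pointwise accuracy forbids this, since a low-noise query at any string must point toward a nearest codeword. We retain their standard comparison with a reference run, but need a different construction. Its ingredients have precedents: Barvinok and Samorodnitsky (2001) contrast balls and random sets in distance-based counting, and Etesami et al. (2020) hide random halfspaces from queries.

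The upper bound uses the estimator of Knuth (1975), the tilting of Chernoff (1952), and the passage from counting to sampling of Jerrum et al. (1986). Plain importance sampling is governed by KL divergence (Chatterjee and Diaconis, 2018), which gives $1/8$ in place of $1/32$. Backtracking and particle methods are efficient when good estimates of prefix weights are supplied (Sinclair and Jerrum, 1989; Golowich et al., 2026). Here those estimates must be computed.

## 2 Query Complexity of Covering the Support

### 2.1 Recap of Token-Wise Corruptions

**General setup.** Let $p$ be a distribution on $[K]^H$ with support $D$. Suppose each token is corrupted independently. An observation gives a likelihood vector at each position $i$, which we normalize to a probability vector $\nu_i$ on $[K]$. A *query* is any product measure $\nu=\nu_1\otimes\dots\otimes\nu_H$.

- For **uniform diffusion** at state $x$ and noise $\sigma$, $\nu_i(a)=(1-\sigma)\mathbf 1\{a=x^i\}+\sigma/K$.
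- For **absorbing diffusion**, $\nu_i$ is uniform if position $i$ is masked, and is the point mass at $x^i$ otherwise.

Hybrid corruptions, position-dependent noise and Gaussian noise on token embeddings also give such queries.

Let $\nu^{h,a}$ be $\nu$ with its $h$-th factor replaced by the point mass at $a$. The *denoiser* is the posterior of token $h$ given the other observations:

$$
\pi^h(a\mid\nu)\;\propto\;\sum_z p(z)\,\nu^{h,a}(z).
$$

It equals $\bot$ if the sum vanishes for every $a$.

**Accuracy.** A model $\hat\pi$ is *$\epsilon$-accurate* if it returns $\bot$ in the same cases, and otherwise returns a probability vector

$$
\hat\pi^h(a\mid\nu)\;\propto\;\pi^h(a\mid\nu)\,e^{g(a)},\qquad 0\le g(a)\le\epsilon .
$$

The function $g$ may depend on $\nu$ and $h$. One query returns the answers for all $h$. Throughout, we write

$$k=\epsilon^2H.$$

**Connection with discrete scores.** Let $q_\sigma$ be the marginal of uniform diffusion, and let $x^{h\to a}$ be $x$ with token $h$ replaced by $a$. The score is

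$$
\frac{q_\sigma(x^{h\to a})}{q_\sigma(x)}
=\frac{(1-\sigma)\pi^h(a\mid\nu)+\sigma/K}{(1-\sigma)\pi^h(x^h\mid\nu)+\sigma/K}.\tag{1}
$$

The ratios $\hat\pi^h/\pi^h$ lie in an interval $[c,ce^\epsilon]$ containing $1$. Substituting $\hat\pi$ in (1) therefore changes the score by a factor of at most $e^\epsilon$. In the notation of Müller et al., $\bar C_\sigma(x)\le e^\epsilon$ for all $x$ and $\sigma$, so their corollary applies to every model considered here.

**Coverage.** A *sampler* knows $H,K,\epsilon$ and receives a training set $\mathcal T$ of $n\ge0$ independent draws from $p$. It makes adaptive randomized queries and outputs a list of strings. Its *cost* is a cap, valid on every run, on the total number of queries and outputs. Other computation is free.

The sampler *covers* $D$ if, for every rule $\mathcal T\mapsto A(\mathcal T)\subseteq D$ with $|A(\mathcal T)|\ge|D|/2$, some output lies in $A(\mathcal T)$ with probability at least $1/4$. The dependence on $\mathcal T$ prevents coverage by copying a small training set.

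Let $Q^*(H,K,\epsilon)$ be the least cost of a sampler with $n=0$ that covers every nonempty $D$, given any $\epsilon$-accurate model for $\mathrm{Unif}(D)$.

### 2.2 Main Results: Matching Bounds for Coverage

The first result shows that an accurate model can conceal almost the whole support.

**Theorem 2.1 (Lower bound for all token-wise corruptions).** *For every $\gamma\in(0,1/32)$ there are $\epsilon_0,k_0>0$ such that the following holds when $K\ge2$, $\epsilon\le\epsilon_0$ and $k\ge k_0$. Consider any sampler with*

$$
n\le e^{\gamma k/16},\qquad \text{cost } Q\le e^{(1/32-\gamma)k}.
$$

*There are a set $D$, an $\epsilon$-accurate model for $\mathrm{Unif}(D)$, and a rule $A(\mathcal T)\subseteq D$ such that*

$$
\frac{|A(\mathcal T)|}{|D|}\ge1-e^{-\gamma k/20}\ \text{ for every }\mathcal T,
\qquad
\Pr[\text{some output lies in }A(\mathcal T)]\le e^{-\gamma k/20}.
$$

*The model is exact on absorbing states with at most $\epsilon^{3/2}H$ masks. For $K=2$, its distortion on uniform-diffusion states with $\sigma\le\epsilon^{3/2}$ is at most $1+\exp(-\epsilon^{3/2}H)$.*

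Left-to-right unmasking with this model always produces a valid string. Probes that mask one token, like the synthetic absorbing probes of Müller et al., cannot distinguish it from the true denoiser.

**Where the exponent comes from.** Choose a hidden $\theta\in\{\pm1\}^H$ and consider the weight $\exp(\epsilon\langle\theta,z\rangle/2)$. Its mass lies near $\langle\theta,z\rangle=\epsilon H/2$, and it equals its average near $\epsilon H/4$. Raising it to a floor somewhat below this average adds little mass. It also hides $\theta$ until a query has correlation nearly $\epsilon H/4$, an event of probability about $e^{-k/32}$.

We turn these weights into a support by keeping each string with probability proportional to its weight. The main step is to show that denoiser queries cannot see through the floor. Diffuse queries see only a slowly varying weight. Concentrated queries see only a small Hamming ball, because the strings kept at the floor outweigh everything farther away. Using many hidden directions handles the training set.

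The second result shows that no construction gives a larger exponent.

**Theorem 2.2 (Upper bound for absorbing and uniform diffusion).** *For every $\gamma\in(0,1/32)$ there are $\epsilon_0,k_0>0$ such that the following holds when $\epsilon\le\epsilon_0$ and $k\ge k_0$. There is a sampler with no training data and cost $H^{O(1)}e^{(1/32+\gamma)k}$ that, given any $\epsilon$-accurate model for $\mathrm{Unif}(D)$, outputs a string whose law is within total variation $\gamma$ of $\mathrm{Unif}(D)$. It can be chosen to use*

*(a) only absorbing queries, for any $K$; or*

*(b) only uniform-diffusion queries, for $K=2$.*

Both proofs are in Appendix A.

### 2.3 Implication: How Far Support Can Precede Frequency

**Corollary 2.3 (Accuracy needed for coverage).** *Let $K\ge2$ and $H\to\infty$.*

1. *If $\sqrt{(\log H)/H}\ll\epsilon\ll1$, then $\log Q^*=(1/32+o(1))\epsilon^2H$.*
2. *For every fixed $\epsilon>0$, $Q^*\ge e^{\Omega(H)}$.*
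3. *$Q^*$ is polynomially bounded in $H$ if and only if $\epsilon=O(\sqrt{(\log H)/H})$.*

*Proof.* The sampler of Theorem 2.2 covers $D$, and the samplers in Theorem 2.1 fail to cover some $D$. Letting $\gamma\to0$ gives the first claim. Since $Q^*$ is nondecreasing in $\epsilon$, we may apply Theorem 2.1 at $\min(\epsilon,\epsilon_0)$. This gives the second claim and necessity in the third. For sufficiency, apply Theorem 2.2 at accuracy $C\sqrt{(\log H)/H}\ge\epsilon$. ∎

For comparison, the threshold for frequencies is $\epsilon\asymp H^{-1/2}$. For any $p$, Hoeffding's lemma bounds the KL error of each left-to-right step by $\epsilon^2/8$, so the total is at most $k/8$. Conversely, the binary product laws with log-odds $\epsilon$ and $-\epsilon$ share an $\epsilon$-accurate model, namely the constant $(1/2,1/2)$. Their total variation distance tends to $1$ as $k\to\infty$.

| Goal | Sufficient accuracy | Source |
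|---|---|---|
| Support-improving edits | distortion $o(\sigma^{-1/2})$ | Müller et al. |
| Coverage at polynomial cost | $\epsilon=O(\sqrt{(\log H)/H})$, also necessary | Corollary 2.3 |
| The full distribution | $\epsilon=o(1/\sqrt H)$ | chain rule |

## 3 Limitations and Future Directions

The lower bound concerns worst-case supports and black-box access to the model. It does not show that training produces such errors, and our thresholds $\epsilon_0,k_0$ are not intended for practical sequence lengths. It would be useful to identify conditions on a language under which coarse scores do give efficient coverage.

Theorem 2.1 also holds for the larger class of models satisfying only $\bar C_\sigma(x)\le e^\epsilon$. Theorem 2.2(b) uses accuracy of the denoiser, which is a stronger condition at high noise. We leave open the exact exponent for uniform diffusion under the weaker condition, and for uniform diffusion alone when $K>2$.

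## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- A. Barvinok, A. Samorodnitsky. The distance approach to approximate combinatorial counting. GAFA, 2001.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist., 1952.
- O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA, 2020.
- N. Golowich et al. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.
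- D. Knuth. Estimating the efficiency of backtrack programs. Math. Comp., 1975.
- X. Li, Z. Shen, Y.-P. Hsieh, N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
- A. Müller, A. Gonon, Z. Shen, Y.-P. Hsieh, N. He. Support before frequency in discrete diffusion. arXiv:2605.13999, 2026.
- Z. Shen, Y.-P. Hsieh, N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.
- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. and Comput., 1989.
- S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## Appendix A: Deferred Proofs for Section 2

Fix $\gamma$. Asymptotic notation refers to $\epsilon\to0$ and $k\to\infty$, with constants depending only on $\gamma$. Inequalities are asserted for sufficiently small $\epsilon$ and large $k$. In particular, $H\ge k$ is large and $\epsilon\ge H^{-1/2}$.

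### A.1 Proof of Theorem 2.1

**Reduction to two tokens.** Our support uses only two tokens, written $\pm1$. For $K>2$, restrict each $\nu_i$ to these tokens and renormalize, which leaves the denoiser unchanged. If some $\nu_i$ vanishes on both tokens, then $\pi^h=\bot$ for all $h\ne i$. The remaining answer $\pi^i$ does not depend on $\nu_i$, which we replace by a point mass on one of the two tokens. It therefore suffices to treat $K=2$.

**The support.** Set

$$
\beta=\tfrac12-\gamma,\quad \alpha=\tfrac\beta2-\gamma,\quad M=\lceil e^{\gamma k/8}\rceil,\quad \Lambda=\epsilon^{3/2}H,\quad \rho=\tfrac12\gamma\epsilon H .
$$

We will use

$$
\Lambda\ge H^{1/4},\qquad k=o(\Lambda),\qquad \Lambda\log(1/\epsilon)=o(\rho).\tag{2}
$$

Draw $\theta_1,\dots,\theta_M$ independently and uniformly from $\{\pm1\}^H$. Define

$$
u_j(z)=\frac{\langle\theta_j,z\rangle}{\epsilon H},\qquad
f_j(z)=\exp\!\Big(\beta k\big[\operatorname{clip}_{[\alpha,1]}(u_j(z))-1\big]\Big),\qquad f=\max_{1\le j\le M}f_j .
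$$

These weights lie in $[f_0,1]$, where $f_0=e^{\beta k(\alpha-1)}\ge e^{-k/2}$. Flipping one token changes each $\log f_j$, and hence $\log f$, by at most $2\beta\epsilon$.

Draw independent uniform variables $U_z\in[0,1]$, one for each string, and set

$$
D_j=\{z:U_z\le f_j(z)\},\qquad D=\bigcup_jD_j=\{z:U_z\le f(z)\}.
$$

**The model.** Call a query *diffuse* if $\max_z\nu(z)\le e^{-\Lambda}/2$, and *concentrated* otherwise. Let $B(x)$ be the Hamming ball of radius $\rho$ around $x$.

- On a diffuse query, return $(1/2,1/2)$ at every position.
- On a concentrated query, let $x$ be a mode of $\nu$, chosen by a fixed rule. Return $\hat\pi^h(a\mid\nu)\propto\nu^{h,a}(D\cap B(x))$, or $\bot$ if both values vanish.

We need three auxiliary lemmas. Write $\nu(f)=\sum_z\nu(z)f(z)$.

**Lemma A.1.** *With probability $1-o(1)$, every product measure with $\max_z\nu(z)\le e^{-\Lambda}$ satisfies $|\nu(D)/\nu(f)-1|\le e^{-\Lambda/4}$.*

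*Proof.* Condition on the $\theta_j$ and put $t=e^{-\Lambda/3}$. Parametrize product measures by their marginals in $[0,1]^H$. Divide this cube into at most $(2H/t)^H$ cells of side at most $t/H$. Measures in the same cell are within total variation $t$.

From each cell containing a measure that satisfies the hypothesis, choose one such measure. For each chosen $\nu$, Hoeffding's inequality gives

$$
\Pr\big[|\nu(D)-\nu(f)|>t\big]\le2\exp\!\Big(-\frac{2t^2}{\sum_z\nu(z)^2}\Big)\le2\exp(-2e^{\Lambda/3}).
$$

Since $\Lambda\ge H^{1/4}$, the union bound over cells is $o(1)$. Outside this event, $|\nu(D)-\nu(f)|\le3t$ for all admissible $\nu$. Divide by $\nu(f)\ge e^{-k/2}$ and use $k=o(\Lambda)$. ∎

**Lemma A.2.** *Assume the conclusion of Lemma A.1. For every concentrated query with mode $x$, and all $h,a$,*

$$
\nu^{h,a}(D\setminus B(x))\le e^{-\Lambda}\,\nu^{h,a}(D\cap B(x)).
$$

*Proof.* Put $r_i=\nu_i(-x^i)/\nu_i(x^i)\in[0,1]$. Then

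$$
\sum_ir_i\le\sum_i\log_2(1+r_i)=\log_2\frac1{\nu(x)}\le2\Lambda .
$$

Let $x'=x^{h\to a}$ and $r^I=\prod_{i\in I}r_i$. Flipping a set $I\not\ni h$ of positions in $x'$ gives a string of $\nu^{h,a}$-mass $\nu^{h,a}(x')\,r^I$.

Let $m=\lceil2\Lambda\rceil$, and let $I_0$ consist of the $m$ positions other than $h$ with the largest $r_i$. Consider the subcube through $x'$ with free positions $I_0$. Its uniform measure has atoms $2^{-m}\le e^{-\Lambda}$, so it meets $D$ by Lemma A.1. It lies in $B(x)$ because $m+1\le\rho$. Hence

$$
\nu^{h,a}(D\cap B(x))\ge\nu^{h,a}(x')\,r^{I_0}.
$$

Leaving $B(x)$ requires $|I|\ge\rho-1\ge m+\rho/2$. Split each such $I$ into $m$ positions, whose product is at most $r^{I_0}$, and $\ell\ge\rho/2$ others. This gives

$$
\sum_{I\not\ni h,\ |I|\ge\rho-1}r^I
\le r^{I_0}\binom Hm\sum_{\ell\ge\rho/2}\frac{(2\Lambda)^\ell}{\ell!}
\le r^{I_0}\Big(\frac{eH}m\Big)^m\,2e^{-\rho/2}
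\le r^{I_0}e^{-\Lambda}.
$$

The second inequality uses $\ell!\ge(\ell/e)^\ell$ and $\rho/2\ge2e^2\Lambda$. The last uses $m\log(eH/m)=O(\Lambda\log(1/\epsilon))$ and (2). ∎

Let $\mu=\sum_zf_j(z)$. By symmetry, this does not depend on $j$ or $\theta_j$.

**Lemma A.3.** *With probability $1-o(1)$, we have $\mu/2\le|D_j|\le2\mu$ for all $j$, and $\sum_{i\ne j}|D_i\cap D_j|\le\mu$.*

*Proof.* By Chebyshev's inequality, the first claim fails with probability at most $4M/\mu$. This is $o(1)$ since $\mu\ge2^He^{-k/2}$.

For uniform $z$,

$$
\mathbb E\,e^{\beta ku_j(z)}=\cosh(\beta\epsilon)^H\ge e^{\beta^2k/2-\epsilon^2k}.
$$

Under the law tilted by $e^{\beta ku_j}$, the variable $u_j$ has mean at most $1/2$ and variance at most $1/k$. It is therefore at most $1$ with probability at least $1/2$. Thus $2^{-H}\mu\ge\frac12e^{-\beta k+\beta^2k/2-\epsilon^2k}$, and

$$
2^Hf_0/\mu\le2e^{-\beta\gamma k+\epsilon^2k}\le e^{-\gamma k/3}.
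$$

For $i\ne j$ we have $\min(f_i,f_j)\le f_0+e^{-\beta k}e^{\beta k(u_i+u_j)/2}$. At any fixed $z$, the second term has expectation at most $e^{-\beta k+\beta^2k/4}$. This is at most $f_0$ because $\alpha\ge\beta/4$. Hence

$$
\mathbb E\sum_{i\ne j}|D_i\cap D_j|\le2M^22^Hf_0\le8e^{-\gamma k/12}\mu .
$$

Markov's inequality proves the second claim. ∎

*Proof of Theorem 2.1.* Let $E$ be the event that the conclusions of Lemmas A.1 and A.3 hold. Then $\Pr[E]\ge1/2$.

**Accuracy on $E$.** The true denoiser is proportional to $\nu^{h,a}(D)$. If $\nu$ is diffuse, both measures $\nu^{h,\pm1}$ satisfy the hypothesis of Lemma A.1. The true log-odds then have absolute value at most $2\beta\epsilon+3e^{-\Lambda/4}\le\epsilon$.

If $\nu$ is concentrated, Lemma A.2 shows that the model has the correct zeros and distortion at most $1+e^{-\Lambda}\le e^\epsilon$. So the model is $\epsilon$-accurate.

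An absorbing query with at most $\Lambda$ masks is concentrated, and each $\nu^{h,a}$ is supported in $B(x)$. The answer is then exact. A binary uniform query with $\sigma\le\epsilon^{3/2}$ is concentrated because $(1-\sigma/2)^H\ge e^{-\Lambda}$. This proves the last two assertions.

**The missed set.** The sets $A_j=D_j\setminus\bigcup_{i\ne j}D_i$ are disjoint. Let $A(\mathcal T)$ be the union of those containing no training string. On $E$,

$$
|D|\ge(M/2-1)\mu,\qquad |D\setminus A(\mathcal T)|\le(2n+1)\mu .
$$

Therefore $|D\setminus A(\mathcal T)|/|D|=O(e^{-\gamma k/16})$, which is at most $e^{-\gamma k/20}$.

**The sampler does not find it.** Fix $j$. The set $D^{-j}=\bigcup_{i\ne j}D_i=D\setminus A_j$ is independent of $\theta_j$. Let $\mathcal T'$ consist of $n$ independent uniform draws from $D^{-j}$, with a fixed default if this set is empty.

Given an instance in $E$, the law of $\mathcal T$ conditioned on avoiding $A_j$ is the law of $\mathcal T'$. Hence

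$$
\Pr[E,\ \mathcal T\cap A_j=\varnothing,\ \text{some output lies in }A_j]\tag{3}
$$

is at most the probability that the sampler outputs a string in $A_j$ when given $\mathcal T'$ and the model built from $D$.

Compare this run with a reference run that uses $\mathcal T'$, the same coins, and the model built by the same rule from $D^{-j}$. The reference run is independent of $\theta_j$. By Hoeffding's inequality, all its query modes and outputs satisfy $u_j\le\alpha-\gamma$, except with probability

$$
Qe^{-(\alpha-\gamma)^2k/2}\le Qe^{-(1/32-5\gamma/8)k}\le e^{-3\gamma k/8}.
$$

In that case $u_j\le\alpha$ on every queried ball, since moving a distance $\rho$ changes $u_j$ by at most $\gamma$. Wherever $u_j\le\alpha$, we have $f_j=f_0\le f_i$ for all $i$, so no such string belongs to $A_j$. By induction over the queries, the two runs coincide, and neither outputs a string in $A_j$.

Thus (3) is at most $e^{-3\gamma k/8}$. Summing over $j$ and dividing by $\Pr[E]$ gives

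$$
\Pr[\text{some output lies in }A(\mathcal T)\mid E]\le4e^{-\gamma k/4}\le e^{-\gamma k/20}.
$$

Some instance in $E$ satisfies the same bound. ∎

### A.2 An Auxiliary Sampler

Let $P$ and $\hat P$ be laws with the same support on sequences of finitely many finite-valued steps. At a prefix $v$, define

$$
Y=\log\frac{P(a\mid v)}{\hat P(a\mid v)},\qquad
\psi_v(s)=\log\mathbb E_{a\sim\hat P(\cdot\mid v)}\,e^{sY},\qquad
c_v=\max_{s\in[-1,2]}\psi_v''(s).
$$

Here $\psi_v''(s)$ is the variance of $Y$ under the law tilted by $e^{sY}$. Call the pair *$(L,\kappa)$-balanced* if the steps split into $L$ consecutive blocks such that $\sum c_v\le\kappa/4$ within each block along every sequence.

Put $W(v)=Z\,P(v)/\hat P(v)$, where $Z>0$ is an unknown constant. An *extension* of $v$ draws its next block from $\hat P$.

**Lemma A.4.** *For a balanced pair, let $v'$ be an extension of $v$ and let $X=W(v')/W(v)$. Then*

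$$
\mathbb EX=1,\qquad \mathbb EX^2\le e^{\kappa/4},\qquad \mathbb EX^{-1}\le e^{\kappa/4},\qquad
\Pr[X\ge e^{-\sqrt\kappa}]\ge\tfrac12e^{-\kappa/32-\sqrt\kappa}.
$$

*Proof.* At each step, $\psi(0)=\psi(1)=0$ and $0\le\psi''\le c$ on $[-1,2]$. Hence $\psi(-1),\psi(2)\le c$, and $\psi\ge-c/8$ on $[0,1]$. Summing over the block, $\log X=\sum Y$ and $\mathbb E\exp\sum(sY-\psi(s))=1$. This gives the moment bounds.

At each step, Rolle's theorem gives $s_*\in[0,1]$ with $\psi'(s_*)=0$. Let $\tilde P$ tilt that step by $e^{s_*Y-\psi(s_*)}$. Under $\tilde P$, both $\sum Y$ and $\sum s_*Y$ are sums of martingale differences, with variance at most $\kappa/4$. By Chebyshev's inequality, both have absolute value at most $\sqrt\kappa$ with probability at least $1/2$. On this event, $X\ge e^{-\sqrt\kappa}$ and $d\tilde P/d\hat P\le e^{\sqrt\kappa+\kappa/32}$. ∎

**Lemma A.5.** *Fix $L$. Suppose the pair is $(L,\kappa)$-balanced and $W$ can be evaluated on complete sequences. There is an algorithm using at most $\exp(L\kappa/32+\kappa/2)$ extensions whose output law is within total variation $o(1)$ of $P$ as $\kappa\to\infty$, uniformly over such pairs.*

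*Proof.* Set

$$
\eta=1/\kappa,\quad R=\kappa e^{\kappa/4},\quad \zeta=\eta/R,\quad
n_1=\lceil4\kappa e^{\kappa/32+\sqrt\kappa}\rceil,\quad n_2=\lceil4\kappa^3R\rceil .
$$

We define a recursive procedure $\mathrm{Test}(v,y)$ that compares $W(v)$ with $y>0$. A *trial* at $(v,y)$ draws an extension $v'$ and an independent uniform $r\in[\eta,\eta+R]$. It succeeds if $\mathrm{Test}(v',ry)$ accepts.

> **Test$(v,y)$.**
> 1. If $v$ is complete, accept exactly when $W(v)\ge y$, and stop.
> 2. Run $\mathrm{Test}(v',ye^{-\sqrt\kappa})$ on $n_1$ independent extensions $v'$. If all reject, reject and stop.
> 3. Run $n_2$ fresh trials. Accept exactly when at least $n_2/R$ succeed.

Suppose $j$ blocks remain after $v$. Write $w=W(v)/y$ and $G=\kappa^6e^{\kappa/32+2\sqrt\kappa}$. We prove the following by induction on $j$, for large $\kappa$.

- **(i)** Test accepts with probability at least $1-\zeta$ if $w\ge e^{4j\eta}$, and at most $\zeta$ if $w<e^{-4j\eta}$.
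- **(ii)** Its expected number of calls, including recursive ones, is at most $G^j(1+Rw)$.

Both are immediate for $j=0$. We may assume $e^{4L\eta}\le2$.

**Correctness.** Let $\phi(v')$ be $R$ times the success probability of a trial given $v'$, and let $b=e^{4(j-1)\eta}$. Integrating (i) over $r$ and using $R\zeta=\eta$ gives

$$
\min(wX/b,\,R)-2\eta\;\le\;\phi(v')\;\le\;bwX+\eta .\tag{4}
$$

If $w<e^{-4j\eta}$, then $\mathbb E\phi\le e^{-4\eta}+\eta\le1-\eta$. If $w\ge e^{4j\eta}$, then $\min(t,R)\ge t-t^2/(4R)$ and Lemma A.4 give

$$
\mathbb E\phi\ge e^{4\eta}-e^{8\eta}\eta/4-2\eta\ge1+\eta .
$$

In either case, Chernoff's bound shows that step 3 errs with probability at most $\exp(-\eta^2n_2/(4R))\le e^{-\kappa}$.

In the second case, each call in step 2 accepts with probability at least $\frac14e^{-\kappa/32-\sqrt\kappa}$, by Lemma A.4 and (i). Step 2 therefore rejects with probability at most $e^{-\kappa}$. Since $2e^{-\kappa}\le\zeta$, (i) follows.

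**Cost.** Using $\mathbb EX=1$, the expected cost of step 2 is at most $n_1G^{j-1}(1+Re^{\sqrt\kappa}w)$. The expected cost of one trial is at most

$$
G^{j-1}\big(1+w\log(1+R/\eta)\big)\le\kappa G^{j-1}(1+w).\tag{5}
$$

By (i) and Markov's inequality, step 3 is reached with probability $p_3\le n_1(\zeta+2e^{\sqrt\kappa}w)$. Hence

$$
p_3(1+w)\le p_3+w\le3n_1e^{\sqrt\kappa}(1+Rw)/R .
$$

Multiplying by $n_2\kappa G^{j-1}$ bounds the expected cost of step 3. The total is $O(\kappa^5)e^{\kappa/32+2\sqrt\kappa}G^{j-1}(1+Rw)$, which proves (ii).

**Sampling.** Start from the empty prefix and advance one block at a time. At the current prefix $v$, draw a completion $z$ from $\hat P$ and put $y_0=e^{L\kappa}W(z)$. Lemma A.4 and Markov's inequality give $W(v)/y_0\in[e^{-2L\kappa},1]$ with probability $1-o(1)$.

Run Test at $y_0,y_0/2,y_0/4,\dots$ until it accepts. Except with probability $O(L\kappa\zeta)=o(1)$, this stops at a value $y$ with $w\in[1/2,4)$. Then run trials at $(v,y)$ until one succeeds, and move to its extension $v'$.

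The law of $v'$ is proportional to $\hat P(v'\mid v)\phi(v')$, whereas $P(v'\mid v)=\hat P(v'\mid v)X$. By (4) and the second-moment bound, $\mathbb E|\phi-wX|=O(L\eta)$. The two laws are thus within total variation $O(L\eta)$. Over all $L$ blocks the error is $o(1)$.

Until one of the exceptional events occurs, each block uses $O(L\kappa)$ tests with $w<4$, and $O(R)$ trials in expectation. By (ii), (5) and Wald's identity, the expected number of extensions up to that point is

$$
O(L^2\kappa RG^L)=\exp\!\big(L\kappa/32+\kappa/4+O(L\sqrt\kappa)\big).
$$

Stopping with an arbitrary output at the stated cap adds $o(1)$ to the error, by Markov's inequality. ∎

### A.3 Proof of Theorem 2.2

Take $L=\lceil2/\gamma\rceil$.

**Absorbing diffusion.** Let $P=\mathrm{Unif}(D)$, revealed from left to right. Let $\hat P(\cdot\mid v)$ be the model's answer for the next position when all positions after $v$ are masked. At each step, $Y$ ranges over an interval of length at most $\epsilon$, so $c_v\le\epsilon^2/4$. The pair is balanced with $\kappa=\epsilon^2\lceil H/L\rceil$.

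With $Z=|D|$, a complete sequence has the computable weight $W(z)=1/\hat P(z)$. Each extension takes at most $H$ queries, and $L\kappa/32+\kappa/2\le(1/32+\gamma)k$. Lemma A.5 proves (a).

**Uniform diffusion.** Let $K=2$ and parametrize the noise by $\sigma=1-e^{-t}$. Each token flips at rate $1/2$. Write $q_t$ for the marginal, $\mathcal A$ for the generator, and $x^{\oplus h}$ for $x$ with token $h$ flipped.

Let $S_t(x,h)=q_t(x^{\oplus h})/q_t(x)$, and let $\hat S_t$ be its estimate from (1). Both are at most $2/\sigma$. If $\lambda$ is the denoiser's log-odds for the flipped token, then (1) reads

$$
\log S_t=2\operatorname{artanh}\!\big(e^{-t}\tanh(\lambda/2)\big).
$$

The derivative in $\lambda$ lies in $[0,e^{-t}]$. When $\lambda$ is infinite, the model is exact. Therefore

$$
|\log\hat S_t-\log S_t|\le\epsilon e^{-t}.\tag{6}
$$

*Step 1: a discrete path law.* Set $t_0=e^{-H}$ and $t_i=t_{i-1}+\delta_i$, where $\delta_i=H^{-6}\min(t_{i-1},1)$. Stop at the first $t_N\ge H$, so that $N=O(H^7)$.

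On $D$ we have $(1-Ht_0)/|D|\le q_{t_0}\le1/|D|$. Define $\tilde q_0$ by averaging $q_{t_0}$ over $D$ and leaving it unchanged elsewhere. Then $\tilde q_0/q_{t_0}=1+O(He^{-H})$.

Start a chain at $x_0\sim\tilde q_0$. At step $i$, flip one uniformly chosen token with probability $H\delta_i/2$. The marginals satisfy $\tilde q_i=(\mathrm{Id}+\delta_i\mathcal A)\tilde q_{i-1}$.

The score bound gives $|\mathcal A^jq_t|\le(2H/\sigma)^jq_t$ for $j=1,2$. Hence $q_t$ changes by a factor $1+O(H^{-5})$ over one step, and Taylor's formula gives, pointwise,

$$
(\mathrm{Id}+\delta_i\mathcal A)q_{t_{i-1}}=(1+O(H^{-10}))\,q_{t_i}.
$$

The transition matrices are nonnegative, so these factors multiply. Thus $\tilde q_i/q_{t_i}=1+O(H^{-3})$ for all $i$.

Let $P$ be the law of the reversed path $(x_N,\dots,x_0)$. Under $\hat P$, draw $x_N$ uniformly. From $x_i$, move to $x_i^{\oplus h}$ with probability $\delta_i\hat S_{t_i}(x_i,h)/2$, and otherwise stay. Each step takes one query.

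If $x_0\in D$, the $P$-probability of a path is a fixed constant times a product of known forward transition probabilities. So $W$ is computable on these paths.

*Step 2: balance on most paths.* Under $P$, the probability of flipping token $h$ from $x_i$ is

$$
\frac{\delta_i}2\,\frac{\tilde q_{i-1}(x_i^{\oplus h})}{\tilde q_i(x_i)}=\frac{\delta_i}2\,S_{t_i}(x_i,h)\,(1+O(H^{-3})).
$$

Let $p_i$ be the sum of these probabilities over $h$. Both $p_i$ and its counterpart under $\hat P$ are $O(H^{-5})$.

By (6), $|Y|\le\epsilon e^{-t_i}+O(H^{-3})$ for a flip, and $|Y|=O(H^{-5})$ for a stay. The tilted laws defining $c_v$ have density $1+O(\epsilon)$ relative to $P(\cdot\mid v)$. Bounding a variance by a second moment gives

$$
c_v\le(1+O(\epsilon))\,\epsilon^2e^{-2t_i}p_i+O(H^{-8}).\tag{7}
$$

The initial draw has $Y=O(H^{-3})$ and contributes $O(H^{-6})$. We include it in the first block.

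Let $b_i$ indicate a flip at step $i$. Under $P$ these indicators are independent, by the forward description, and

$$
\mathbb E\sum_ie^{-2t_i}b_i=\frac H2\sum_ie^{-2t_i}\delta_i\le\frac H4 .
$$

Split the steps into $L$ consecutive blocks, each contributing at most $\bar V=H/(4L)+1$ to this expectation. For one block, put $J=\sum e^{-2t_i}b_i$ and $V=\sum e^{-2t_i}p_i$, and let $\tau=\gamma/8$. Then

$$
\mathbb E_P\,e^{(\tau-\tau^2)V-\tau J}\le1,\qquad \mathbb E_P\,e^{\tau J}\le e^{(\tau+\tau^2)\bar V}.
$$

The first bound follows by successive conditioning in reverse time, where $b_i$ has conditional mean $p_i$. The second follows from independence. Cauchy–Schwarz gives $\mathbb E_P\,e^{(\tau-\tau^2)V/2}\le e^{(\tau+\tau^2)\bar V/2}$, and Markov's inequality yields

$$
P\big(V>(1+4\tau)\bar V\big)\le e^{-\tau^2\bar V/2}.
$$

Set $\kappa=(1+\gamma)k/L$. By (7), a block with $V\le(1+4\tau)\bar V$ has $\sum c_v\le\kappa/4$. Call a path *bad* if some block has $\sum c_v>\kappa/4$ or if $x_0\notin D$. We have shown that $P(\text{bad})\le e^{-cH}$ for some $c=c(\gamma)>0$.

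*Step 3: the algorithm sees no bad path.* Let $P'$ follow $P$ until the next step would exceed a block's budget $\kappa/4$, and follow $\hat P$ from then on. This is well defined because $c_v$ depends only on the current prefix. The pair $(P',\hat P)$ is balanced. Moreover $P'=P$ on good paths, so $P'(\text{bad})=P(\text{bad})$. By Cauchy–Schwarz and Lemma A.4,

$$
\hat P(\text{bad})\le\Big(P'(\text{bad})\;\mathbb E_{\hat P}\big[\hat P/P'\big]\Big)^{1/2}\le e^{-cH/2+k}.
$$

Run the algorithm of Lemma A.5, applying the weight formula of Step 1 to every complete path. It agrees with the algorithm for $(P',\hat P)$ until it encounters a bad path. It makes at most $Q_0\le e^{(1/32+\gamma)k}$ extensions.

All extensions can be drawn in advance as a $Q_0$-ary tree of depth $L$, in which every leaf has law $\hat P$. The probability that any leaf is bad is at most

$$
Q_0^L\,e^{-cH/2+k}=o(1),
$$

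since $k=o(H)$. The output path is therefore within total variation $o(1)$ of $P'$, and hence of $P$. Its endpoint $x_0$ is within $o(1)$ of $\mathrm{Unif}(D)$. The number of queries is $O(H^7Q_0)$, which proves (b). ∎
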